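\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Linear Error Growth of Learned Symplectic Maps\\ via a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generating function neural network (GFNN) predicts Hamiltonian dynamics by
iterating a learned symplectic map. The main theorem of Chen and Tao (2021)
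says that, for an integrable system and a generating function learned to
accuracy $\eps$, the prediction error at time $t\le 1/\eps$ is $O(t\eps)$.
Their argument builds a normal form with a third-order remainder. We give a
short proof that builds none. One Taylor expansion shows that each step changes
the actions by a gradient, one telescoping sum shows that these changes cancel,
and Gronwall's inequality finishes the argument. The error bound, the time
horizon and the logarithmic width of the set of initial conditions are those of
the original theorem, and no twist condition is assumed. One hypothesis has to
be corrected: the non-resonance condition must involve the sampling step. We
show by an example that the theorem is false otherwise. The uncorrected
condition suffices for small steps and, when its exponent exceeds the number of
degrees of freedom, for almost every step.
\end{abstract}

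\section{Introduction}

Let $\phi^t$ be the flow of an unknown Hamiltonian system
\[
  \dot p=-\partial_qH(p,q),\qquad \dot q=\partial_pH(p,q),\qquad p,q\in\R^d,
\]
observed at multiples of a sampling step $h$. The GFNN method of Chen and Tao
\cite{CT} fits a generating function $S_h^\theta$ to the data, and predicts by
iterating the symplectic map that $S_h^\theta$ generates. If $S_h^\theta$ has
accuracy $\eps$, each step commits an error of size $h\eps$. The question is
what these errors add up to.

Even for an integrable system the naive answer is quadratic in time. The errors
may push the actions away at speed $\eps$. This detunes the frequencies by
$t\eps$ and shifts the phases by $t^2\eps$. The main result of \cite{CT} is
that a symplectic prediction does better.

\begin{theorem}[informal form of Thm.~\ref{thm:main}]
Suppose that the system is analytic and integrable, and that the gradient of its
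generating function is learned with error $O(\eps)$. If the initial condition is
logarithmically close to a torus on which the time-$h$ map is non-resonant, then
the prediction $(p_n,q_n)$ obeys
\[
  \norm{p_n-p(nh)}+\norm{q_n-q(nh)}\le C\,nh\,\eps
  \qquad\text{for } nh\le 1/\eps .
\]
\end{theorem}

This article proves the result by estimating the predicted sequence directly.
The proof is Appendix~\ref{app:main}. Beyond calculus, it uses only the
contraction principle, Cauchy's estimate and the decay of Fourier coefficients
of analytic functions.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item (Proof) \emph{Linear error growth with no normal form, homological
equation or modified Hamiltonian.} The proof covers the solvability of the
implicit step, and the passage from the variables $(p,q)$ of the network to
actions and angles.
\item (Hypothesis) \emph{A necessary correction.} The Diophantine condition
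printed in \cite{CT} concerns the flow and ignores $h$. It often implies the
condition for the map (Prop.~\ref{prop:flow}), but by itself it does not imply
linear growth (Prop.~\ref{prop:example}).
\end{itemize}

\subsection{Related Works and Discussion}

Linear error growth on integrable systems was first studied for numerical
integrators; see Calvo and Hairer \cite{CH}. The standard proof, in Hairer,
Lubich and Wanner \cite[Ch.~X]{HLW}, replaces the integrator by a modified
Hamiltonian flow and then applies Lindstedt--Poincar\'e perturbation theory. The
logarithmic neighborhood of a Diophantine torus, and the cutoff of Fourier modes
at order $|\log\eps|$, are taken from there.

Chen and Tao \cite{CT} adapt this scheme to generating functions. They solve a
hierarchy of homological equations to construct a near-identity canonical
transformation, bound an $O(\eps^N)$ remainder ($N\ge3$) on complex domains that
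shrink with $\eps$, estimate the transformed dynamics, and transform back. None
of these steps occurs below, and no lemma of \cite{CT} is used.

KAM and Nekhoroshev theorems for symplectic maps \cite{DS,DSX,GV1} control much
longer times. They need nondegeneracy of the frequency map, which is not assumed
here. The discrete averaging of Gelfreich and Vieiro \cite{GV1,GV2} also avoids
coordinate changes, by approximating near-identity maps with interpolating
vector fields. The role of resonant step sizes is known from Shang \cite{Shang},
and Prop.~\ref{prop:flow}(b) is a version of his measure estimate.

The closest method is that of Dumas, Ellison and Vogt \cite{DEV}. Following
Besjes \cite{Besjes}, they justify first-order averaging for maps without any
transformation, under truncated Diophantine conditions. In their averaging
theorems the fast phase is a prescribed rotation. Here the phase depends on the
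actions being estimated, and this feedback is the source of quadratic growth. We
handle it with a bound that holds for an \emph{arbitrary} sequence of phases
(Lemma~\ref{lem:sum}).

Two further ideas are borrowed. The telescoping in Lemma~\ref{lem:sum} is the
device behind the Kusmin--Landau inequality \cite[Ch.~2]{GK}. Evaluating the
perturbation of a generating function on unperturbed orbits, as in
Lemma~\ref{lem:step}, is the idea of the Melnikov potential of Delshams and
Ram\'irez-Ros \cite{DR}. Our contribution is the observation that these
first-order tools already give the whole theorem.

\section{Methods}

We write $\norm{\cdot}$ for the Euclidean norm, $|k|=\sum_l|k_l|$ for
$k\in\Z^d$, and $\T^d=\R^d/2\pi\Z^d$. For $\Dc\subset\R^{2d}$, the set of
complex points at distance less than $\rho$ from $\Dc$ is $\Bc_\rho(\Dc)$.

\subsection{Symplectic Map and Generating Function}

A function $S(q,P)$ generates a symplectic map $(p,q)\mapsto(P,Q)$ through
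\begin{equation}\label{eq:gen}
  p=P+h\,\partial_1S(q,P),\qquad Q=q+h\,\partial_2S(q,P).
\end{equation}
The generating function of the exact map $\phi^h$ is denoted by $S_h$.

\subsection{Prediction with a Learned Generating Function}

Given $x_n=(p_n,q_n)$, GFNN obtains $x_{n+1}$ by solving \eqref{eq:gen} with
$S=S_h^\theta$. Only real solutions with $(q,P)$ in $\Bc_\rho(\Dc)$ are
considered, where $\Dc$ is the data domain. Training enters the analysis only
through the normalized error
\[
  R=(S_h^\theta-S_h)/\eps .
\]

\section{Global Error Analysis}

We first fix the setting, and then state the bound. All proofs are in
Appendix~\ref{app}.

\begin{definition}[integrable system]
$H$ is \emph{integrable} if there are an open set $\Uc\subset\R^d$ and a
real-analytic canonical embedding
$\psi=(\mathsf p,\mathsf q):\Uc\times\T^d\to\R^{2d}$ such that
$H(\psi(I,\varphi))$ is a real-analytic function of $I$ alone. Its gradient is
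the frequency $\omega(I)$.
\end{definition}

These are the action--angle variables of the Arnold--Liouville theorem
\cite{Arnold}, in which
$\phi^t(\psi(I,\varphi))=\psi(I,\varphi+t\omega(I))$. Let $\mathsf I_l(p,q)$ be
the $l$th action as a function on phase space. Its Hamiltonian flow translates
$\varphi_l$, so Hamilton's equations for it read
\begin{equation}\label{eq:canon}
  \partial_{\varphi_l}\mathsf q=(\partial_p\mathsf I_l)\circ\psi,\qquad
  \partial_{\varphi_l}\mathsf p=-(\partial_q\mathsf I_l)\circ\psi .
\end{equation}
An exact step from $\psi(I,\varphi)$ evaluates $S_h$ at the point
\[
  Z(I,\varphi)=\bigl(\mathsf q(I,\varphi),\ \mathsf p(I,\varphi+h\omega(I))\bigr).
\]

Fix a compact set $\Ac\subset\Uc$ of initial actions and positive constants
$h_0,\rho,C_1,\gamma,\nu$. Let $0<h\le h_0$ and $0<\eps<1$. The step $h$ need
not be small.

\begin{assumption}[data domain]\label{as:domain}
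$\Dc$ contains $Z(\Ac\times\T^d)$, and $S_h$ generates $\phi^h$ near $\Dc$. That
is, for $(p,q)$ in the range of $\psi$ and real $(q,P)\in\Bc_\rho(\Dc)$,
Eq.~\eqref{eq:gen} with $S=S_h$ holds if and only if $(P,Q)=\phi^h(p,q)$.
\end{assumption}

\begin{assumption}[accuracy]\label{as:acc}
$R$ is analytic on $\Bc_\rho(\Dc)$ and real at real points, and
$\norm{\partial_1R}+\norm{\partial_2R}\le C_1$ on $\Bc_\rho(\Dc)$.
\end{assumption}

Assumption~\ref{as:acc} is the accuracy hypothesis of \cite[Thm.~4]{CT}.
Assumption~\ref{as:domain} and the analyticity of $\psi$ spell out the setting
of that theorem, which is deduced in \cite{CT} from an analytic action--angle
problem on a union of whole tori.

Let $\Ac_s$ be the closed $s$-neighborhood of $\Ac$. By compactness, there are
$r,\sigma,L>0$, depending only on $H,\psi,\Ac,h_0,\rho$, such that:
\begin{itemize}
\item $\Ac_{2r}\subset\Uc$, and for $I\in\Ac_{2r}$ we have
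$\norm{\nabla\omega(I)}\le L$ and $Z(I,\T^d)\subset\Bc_{\rho/4}(\Dc)$;
\item for $I\in\Ac$, the map $Z(I,\cdot)$ extends analytically to the strip
$\max_l|\mathrm{Im}\,\varphi_l|\le2\sigma$, with uniformly bounded derivative
and with values in $\Bc_{\rho/2}(\Dc)$.
\end{itemize}
Set
\begin{equation}\label{eq:Kc}
  K=\sigma^{-1}|\log\eps|,\qquad c=\gamma\sigma^{\nu+1}/(2L).
\end{equation}

\begin{definition}[$\eps$-neighborhood condition for the sampled flow]
\label{def:nbhd}
A point $\psi(I_0,\varphi_0)$ with $I_0\in\Ac$ is \emph{admissible} if
$\norm{I_0-I^*}\le c\,|\log\eps|^{-\nu-1}$ for some $I^*\in\Uc$ whose frequency
$\omega^*=\omega(I^*)$ satisfies
\begin{equation}\label{eq:map}
  \bigl|e^{ih\,k\cdot\omega^*}-1\bigr|\ge\gamma h\,|k|^{-\nu}
  \qquad\text{for } k\in\Z^d,\ 0<|k|\le K .
\end{equation}
\end{definition}

\begin{theorem}[linear growth of the prediction error]\label{thm:main}
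There are $\eps_0,C>0$, depending only on $H,\psi,\Ac,h_0,\rho,C_1,\gamma,\nu$,
with the following property. Let $\eps\le\eps_0$, let
Assumptions~\ref{as:domain} and~\ref{as:acc} hold, and let $(p_0,q_0)$ be
admissible. Then for all $n\le h^{-1}\eps^{-1}$ the prediction
$(p_n,q_n)=\psi(I_n,\varphi_n)$ exists, is unique, and satisfies
\begin{align}
  \norm{I_n-I_0}&\le C\eps, &
  \norm{\varphi_n-\varphi_0-nh\,\omega(I_0)}&\le C\,nh\,\eps,\label{eq:aa}\\
  \norm{p_n-p(nh)}&\le C\,nh\,\eps, &
  \norm{q_n-q(nh)}&\le C\,nh\,\eps.\label{eq:pq}
\end{align}
Here $(p(t),q(t))=\phi^t(p_0,q_0)$, and the angles are lifted to $\R^d$.
\end{theorem}

The idea is as follows. To leading order, a step changes the actions by $h\eps$
times the gradient of a periodic function of the angles. A gradient has mean
zero, so its sum along a non-resonant rotation stays bounded. The predicted
angles are not quite a rotation, and the sum pays for this in proportion to
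their accumulated deviation from one. That deviation is in turn controlled by
the time integral of the action error. So the action error $u$ obeys an
inequality of the form $u(t)\le A\eps\,(1+\int_0^t u)$, which keeps it $O(\eps)$
until $t=1/\eps$.

Definition~\ref{def:nbhd} is \cite[Def.~4]{CT} with one change. In place of
\eqref{eq:map}, that paper asks for
\begin{equation}\label{eq:flow}
  |k\cdot\omega^*|\ge\gamma\,|k|^{-\nu}\qquad\text{for all }k\in\Z^d\setminus\{0\}.
\end{equation}
The next statement shows that Thm.~\ref{thm:main} gives the theorem of \cite{CT}
under its printed hypothesis in two regimes.

\begin{proposition}\label{prop:flow}
Suppose that $\omega^*$ satisfies \eqref{eq:flow}.
\begin{enumerate}
\item[(a)] If $hK\norm{\omega^*}\le\pi$, then \eqref{eq:map} holds with
$2\gamma/\pi$ in place of $\gamma$.
\item[(b)] If $\nu>d$, then for almost every $h\in(0,h_0]$, condition
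\eqref{eq:map} holds for all $\eps$, with the same $\nu$ and with some
$\gamma'(h)>0$ in place of $\gamma$.
\end{enumerate}
\end{proposition}

\begin{remark}[the constant]
The content of the theorem is that $C$ stays bounded as $\eps\to0$, as is also
intended in the proof in \cite{CT}. For a single $\eps$ with a constant
depending on it, any prediction that stays in a bounded set satisfies
\eqref{eq:pq}. We prove the horizon $1/\eps$ of the main theorem, and make no
claim about the longer horizons mentioned in a remark in the appendix of
\cite{CT}.
\end{remark}

\begin{remark}[learning in actions and angles]
In \cite[Thm.~3]{CT} the network acts directly on actions and angles. A step is
then
\[
  I'=I-h\eps\,\partial_2R(I,\varphi'),\qquad
  \varphi'=\varphi+h\omega(I)+h\eps\,\partial_1R(I,\varphi').
\]
The second equation is a contraction for $\varphi'$, and the conclusion of
Lemma~\ref{lem:step} is immediate with
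$G(I,\varphi)=R(I,\varphi+h\omega(I))$. The rest of the proof gives
\eqref{eq:aa} unchanged.
\end{remark}

\begin{remark}[finitely smooth networks]
Analyticity of $R$ is needed only to make the neighborhood logarithmically wide.
Suppose instead that $R$ has uniformly bounded derivatives of orders
$1,\dots,s+1$ on the real part of $\Bc_\rho(\Dc)$, where $s>d+\nu+1$. The
Fourier coefficients in Lemma~\ref{lem:sum} are then $O(|k|^{-s})$. With
$K=\eps^{-1/(s-d)}$, both $\sum_{k\ne0}|k|^{\nu+1-s}$ and
$\eps^{-1}\sum_{|k|>K}|k|^{-s}$ are bounded. So the same proof gives
\eqref{eq:aa} and \eqref{eq:pq} whenever \eqref{eq:map} holds with this $K$ and
$\norm{I_0-I^*}\le\gamma K^{-\nu-1}/(2L)$.
\end{remark}

\section{An Integrable but Resonantly Sampled Hamiltonian: the Quartic Oscillator}

Condition \eqref{eq:flow} cannot replace \eqref{eq:map} for every $h$. Take
$d=1$ and
\[
  H=\tfrac18(p^2+q^2)^2,\qquad
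  \psi(I,\varphi)=\bigl(-\sqrt{2I}\sin\varphi,\ \sqrt{2I}\cos\varphi\bigr),
  \qquad \Uc=(0,2).
\]
Then $H\circ\psi=I^2/2$ and $\omega(I)=I$. The torus $I^*=1$ satisfies
\eqref{eq:flow} with $\gamma=1$ and any $\nu>0$. We sample it exactly $m$ times
per period, and let the learning error be a multiple of the Chebyshev polynomial
$T_m$.

\begin{proposition}\label{prop:example}
Fix a sufficiently large integer $m$. Let
\[
  h=2\pi/m,\qquad S_h^\theta=S_h+\eps\,T_m(q/\sqrt2),\qquad
  x_0=\psi\bigl(1,\pi/(2m)\bigr).
\]
Then Assumptions~\ref{as:domain} and~\ref{as:acc} hold with constants
independent of $\eps$. However, for $n=\lfloor\eps^{-1/3}\rfloor$ and all small
$\eps$,
\[
  \norm{x_n-\phi^{nh}(x_0)}\ge n\cdot nh\,\eps .
\]
Hence \eqref{eq:pq} fails for every constant $C$ independent of $\eps$.
\end{proposition}

The discrepancy with \cite{CT} arises in the normal form constructed there. The
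generating function is transformed by substitution, which is the rule for a
Hamiltonian and not for a map. This produces the divisors $k\cdot\omega$ in
place of $(e^{ihk\cdot\omega}-1)/h$.

\begin{thebibliography}{99}
\small
\bibitem{Arnold} V.~I. Arnold. \emph{Mathematical Methods of Classical
Mechanics}, 2nd ed. Springer, 1989.
\bibitem{Besjes} J.~G. Besjes. On the asymptotic methods for non-linear
differential equations. \emph{J. M\'ecanique} 8, 1969.
\bibitem{CH} M.~P. Calvo and E. Hairer. Accurate long-term integration of
dynamical systems. \emph{Appl. Numer. Math.} 18, 1995.
\bibitem{CT} R. Chen and M. Tao. Data-driven prediction of general Hamiltonian
dynamics via learning exactly-symplectic maps. \emph{ICML}, 2021.
arXiv:2103.05632.
\bibitem{DR} A. Delshams and R. Ram\'irez-Ros. Melnikov potential for exact
symplectic maps. \emph{Comm. Math. Phys.} 190, 1997.
\bibitem{DS} Z. Ding and Z. Shang. Numerical invariant tori of symplectic
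integrators for integrable Hamiltonian systems. arXiv:1805.03425, 2018.
\bibitem{DSX} Z. Ding, Z. Shang and B. Xie. Exponential stability estimate of
symplectic integrators for integrable Hamiltonian systems. arXiv:1805.03355,
2018.
\bibitem{DEV} H.~S. Dumas, J.~A. Ellison and M. Vogt. First-order averaging
principles for maps with applications to beam dynamics in particle accelerators.
arXiv:physics/0311058, 2003.
\bibitem{GV1} V. Gelfreich and A. Vieiro. Nekhoroshev theory and discrete
averaging. arXiv:2411.02190, 2024.
\bibitem{GV2} V. Gelfreich and A. Vieiro. Discrete averaging for discrete time
dynamical systems. arXiv:2603.10737, 2026.
\bibitem{GK} S.~W. Graham and G. Kolesnik. \emph{Van der Corput's Method of
Exponential Sums}. Cambridge University Press, 1991.
\bibitem{HLW} E. Hairer, C. Lubich and G. Wanner. \emph{Geometric Numerical
Integration}, 2nd ed. Springer, 2006.
\bibitem{Shang} Z. Shang. Resonant and Diophantine step sizes in computing
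invariant tori of Hamiltonian systems. \emph{Nonlinearity} 13, 2000.
\end{thebibliography}

\appendix
\section{Mathematical Proof}\label{app}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}

Constants in $O(\cdot)$, and the meaning of ``$\eps$ small'', depend only on the
quantities listed in the theorem. Define
\[
  G(I,\varphi)=R(Z(I,\varphi)).
\]
By Cauchy's estimate, $\nabla^2R=O(1)$ on $\Bc_{\rho/2}(\Dc)$. So
$\partial_\varphi G$ and its first derivatives are $O(1)$ on
$\Ac_{2r}\times\T^d$.

\begin{lemma}[one step]\label{lem:step}
Let $\eps$ be small and $I\in\Ac_r$. The prediction step from
$x=\psi(I,\varphi)$ has exactly one solution $x'=\psi(I',\varphi')$, and for a
suitable lift of $\varphi'$,
\[
  I'=I-h\eps\,\partial_\varphi G(I,\varphi)+O(h^2\eps^2),\qquad
  \varphi'=\varphi+h\omega(I)+O(h\eps).
\]
\end{lemma}

\begin{proof}
Write $\eta=h\eps$, $x=(p,q)$, $x'=(P,Q)$ and $z=(q,P)$. In \eqref{eq:gen} with
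$S=S_h+\eps R$, move the $R$ terms to the left. By Assumption~\ref{as:domain},
the step is equivalent to
\begin{equation}\label{eq:ab}
  b=\phi^h(a),\qquad\text{where}\quad
  a=x-\eta\,(\partial_1R(z),0),\quad b=x'-\eta\,(0,\partial_2R(z)).
\end{equation}
The momentum part of \eqref{eq:ab} is a fixed-point equation $P=\Phi(P)$, and
the position part then determines $Q$. Let $P^0$ be the momentum of
$\phi^h(x)$, so that $(q,P^0)=Z(I,\varphi)$. All values of $\Phi$ lie within
$O(\eta)$ of $P^0$. On the ball $\norm{P-P^0}\le\rho/4$ we have
$z\in\Bc_{\rho/2}(\Dc)$, so $\Phi$ has Lipschitz constant $O(\eta)$ there. Hence
there is exactly one solution.

Write $a=\psi(J,\alpha)$, with $(J,\alpha)=(I,\varphi)+O(\eta)$. Then
$b=\psi(J,\beta)$ with $\beta=\alpha+h\omega(J)$. Since $x'=b+O(\eta)$, the
formula for $\varphi'$ follows.

The point $z$ consists of the position of $a$ and the momentum of $b$, so
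$z=Z(J,\alpha)$. Expand $\mathsf I_l(x)$ at $a$ and $\mathsf I_l(x')$ at $b$,
and use \eqref{eq:canon}:
\begin{align*}
  I_l&=J_l+\eta\,\partial_1R(z)\cdot\partial_{\varphi_l}\mathsf q(J,\alpha)+O(\eta^2),\\
  I'_l&=J_l-\eta\,\partial_2R(z)\cdot\partial_{\varphi_l}\mathsf p(J,\beta)+O(\eta^2).
\end{align*}
Subtracting, the chain rule gives
$I'-I=-\eta\,\partial_\varphi G(J,\alpha)+O(\eta^2)$. Replacing $(J,\alpha)$ by
$(I,\varphi)$ costs another $O(\eta^2)$.
\end{proof}

Now fix an admissible initial point, and put $\omega_0=\omega(I_0)$ and
$g=\partial_\varphi G(I_0,\cdot)$.

\begin{lemma}[many steps]\label{lem:sum}
Let $\eps$ be small and $nh\le1/\eps$. For any
$\varphi_0,\dots,\varphi_n\in\R^d$,
\[
  h\sum_{j<n}g(\varphi_j)=O(1+V_n),\qquad\text{where}\quad
  V_n=\sum_{j<n}\norm{\varphi_{j+1}-\varphi_j-h\omega_0}.
\]
\end{lemma}

\begin{proof}
The function $g$ is analytic and $O(1)$ on the strip
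$\max_l|\mathrm{Im}\,\varphi_l|\le2\sigma$, so its Fourier coefficients are
$\hat g_k=O(e^{-2\sigma|k|})$. It is the gradient of a periodic function, so
$\hat g_0=0$. Thus
\[
  \sum_{j<n}g(\varphi_j)=\sum_{k\ne0}\hat g_kE_k,\qquad
  E_k=\sum_{j<n}e^{ik\cdot\varphi_j}.
\]

If $|k|>K$, the trivial bound gives $h|E_k|\le nh\le1/\eps\le e^{\sigma|k|}$.

If $0<|k|\le K$, we telescope:
\[
  (e^{ihk\cdot\omega_0}-1)E_k=e^{ik\cdot\varphi_n}-e^{ik\cdot\varphi_0}
  +\sum_{j<n}\bigl(e^{ik\cdot(\varphi_j+h\omega_0)}-e^{ik\cdot\varphi_{j+1}}\bigr).
\]
The right side has modulus at most $2+|k|V_n$. For small $\eps$ we have
$\norm{I_0-I^*}\le r$, so \eqref{eq:Kc} gives
$\norm{\omega_0-\omega^*}\le\frac\gamma2K^{-\nu-1}$. Then by \eqref{eq:map},
\[
  |e^{ihk\cdot\omega_0}-1|\ge\gamma h|k|^{-\nu}-h|k|\tfrac\gamma2K^{-\nu-1}
  \ge\tfrac\gamma2h|k|^{-\nu}.
\]
Therefore $h|E_k|\le\frac4\gamma|k|^{\nu+1}(1+V_n)$.

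Both bounds on $h|E_k|$ are summable against $e^{-2\sigma|k|}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Put $u_j=\eps+\norm{I_j-I_0}$ and $U_n=h\sum_{j<n}u_j$. Let $nh\le1/\eps$, and
suppose inductively that $x_j$ exists with $\norm{I_j-I_0}\le r$ for all $j<n$.
By Lemma~\ref{lem:step}, $x_n$ exists and is unique. Replacing $I_j$ by $I_0$ in
the arguments of $\partial_\varphi G$ and $\omega$, we get for $j<n$
\[
  I_{j+1}-I_j=-h\eps\,g(\varphi_j)+O(h\eps\,u_j),\qquad
  \varphi_{j+1}-\varphi_j-h\omega_0=O(hu_j).
\]
The second relation gives $V_m=O(U_m)$ for $m\le n$. Summing the first and
applying Lemma~\ref{lem:sum} yields
\[
  u_m\le A\eps\,(1+U_m)\qquad(0\le m\le n),
\]
with $A=O(1)$ independent of $n$. Consequently
$1+U_{m+1}\le(1+Ah\eps)(1+U_m)$, and so
\[
  1+U_n\le(1+Ah\eps)^n\le e^A,\qquad u_n\le Ae^A\eps .
\]
For small $\eps$ the last quantity is at most $r$. This closes the induction and
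proves the first bound in \eqref{eq:aa}. The second follows from
\[
  \norm{\varphi_n-\varphi_0-nh\omega_0}\le V_n=O(U_n)=O(nh\eps).
\]
Each step changes the actions by $O(h\eps)$, so also $I_n-I_0=O(nh\eps)$.
Finally, $\psi$ is Lipschitz on $\{\norm{I-I_0}\le r\}\times\R^d$, and the exact
solution at time $nh$ is $\psi(I_0,\varphi_0+nh\omega_0)$. This gives
\eqref{eq:pq}.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:flow}}

Put $a_k=|k\cdot\omega^*|$, and recall that
$|e^{iy}-1|\ge\frac2\pi\operatorname{dist}(y,2\pi\Z)$ for real $y$.

(a) For $0<|k|\le K$ we have $ha_k\le\pi$. Hence
$\operatorname{dist}(ha_k,2\pi\Z)=ha_k\ge\gamma h|k|^{-\nu}$.

(b) Let $0<\delta\le\min(\gamma,\pi/h_0)$. Call $h\in(0,h_0]$ bad for $k$ if
$|ha_k-2\pi m|<\delta h|k|^{-\nu}$ for some $m\in\Z$. Then $m\ge1$ by
\eqref{eq:flow}, and $2\pi m<h_0a_k+\pi$ forces $m<h_0a_k/\pi$. Each such $m$
confines $h$ to an interval of length $2\delta h_0|k|^{-\nu}/a_k$. So the steps
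that are bad for some $k$ have measure at most
\[
  \frac{2\delta h_0^2}{\pi}\sum_{k\ne0}|k|^{-\nu},
\]
and the series converges because $\nu>d$. Every other step satisfies
\eqref{eq:map} for all $k\ne0$, with $\gamma'=2\delta/\pi$. Let $\delta\to0$.
\qed

\subsection{Proof of Prop.~\ref{prop:example}}

Take $\Ac=\{1\}$, $\rho=1$, and let $\Dc$ be the closed disk of radius $2$. For
large $m$, the map $\phi^h$ is analytic, symplectic and $C^1$-close to the
identity on the complex ball of radius $4$. So $(p,q)\mapsto(q,P)$ is injective
on that ball, and its image contains the ball of radius $3$, which is
$\Bc_1(\Dc)$. There the form $p\,dq+Q\,dP$ is closed, hence equal to
$d(qP+hS_h)$ for an analytic $S_h$. This gives Assumption~\ref{as:domain}.
Assumption~\ref{as:acc} holds because $R=T_m(q/\sqrt2)$ is a fixed polynomial.
From now on, constants may depend on $m$.

We have $G(1,\varphi)=T_m(\cos\varphi)=\cos m\varphi$. Lemma~\ref{lem:step} uses
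no non-resonance condition. For $j\le n=\lfloor\eps^{-1/3}\rfloor$ it gives, by
induction,
\[
  I_j-1=O(j\eps),\qquad \varphi_j-\varphi_0-jh=O(j^2\eps)=O(\eps^{1/3}).
\]
Since $mh=2\pi$ and $m\varphi_0=\pi/2$, it follows that
$-\partial_\varphi G(I_j,\varphi_j)=m+o(1)$ as $\eps\to0$, uniformly in
$j\le n$. Applying Lemma~\ref{lem:step} again, $I_j-1=2\pi j\eps\,(1+o(1))$ and
\[
  \varphi_n-\varphi_0-nh=h\sum_{j<n}(I_j-1)+O(n\eps)=\pi hn^2\eps\,(1+o(1)).
\]
This angle tends to $0$, and the points $x_n$ and $\phi^{nh}(x_0)$ both have
radius $\sqrt2+o(1)$. Their distance is therefore at least
$(\sqrt2\,\pi+o(1))\,hn^2\eps$, which exceeds $n\cdot nh\eps$ for small $\eps$.
\qed

\end{document}
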